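\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\lm}{\lambda_{\min}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Controlled Synchronization of Passifiable Lurie Systems over a Binary
Channel: a Short Proof with a Corrected Coder Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Master--slave synchronization of Lurie systems with a Lipschitz nonlinearity
and a passifiable linear part is considered, with one bit of the output error
transmitted per sample. A short proof is given of the exponential convergence
theorem of Fradkov, Andrievsky and Evans, for a positive passifying gain, an
output matrix of norm at most one, and initial errors in a prescribed
ellipsoid. The original conditions on the sampling time and the zooming factor
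are kept with the same constants, and the error bound is improved by a factor
of two. The original formula for the initial coder range is shown to fail for
small ellipsoids and is corrected; for large ones it is covered as printed. The
proof rests on one scalar linear differential inequality. The conditions are
checked for a pair of Chua systems.
\end{abstract}

\noindent{\it Keywords:} synchronization, communication constraints,
passification, sampled relay.

\section{Introduction}

When two dynamical systems are coupled through a digital link, the bit rate
limits what feedback can achieve; see the survey \cite{Nair07}. For Lurie
systems, Fradkov, Andrievsky and Evans first bounded the limit synchronization
error by a quantity inversely proportional to the rate \cite{FAE06,FAE08}. In
\cite{FAE07} they proposed to transmit the sign of the output error and to
shrink the coder range geometrically. Theorem~1 of \cite{FAE07} asserts that the
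error then decays exponentially, under explicit conditions on the coder. A
journal account appeared in \cite{FAE09}, and bounded disturbances were treated
in \cite{FAA15}. All comparisons below refer to the text of \cite{FAE07}; they
have not been repeated for these later papers.

The argument in \cite{FAE07} regards the quantization and sampling errors as a
disturbance. Its size is estimated through the supremum of a Lyapunov function,
on the assumption that the coder does not saturate. The result is a
functional-differential inequality, whose analysis takes a separate lemma.

The proof given here needs neither the quantization error nor that lemma. It
uses the fact that the controller is a relay, which removes energy as long as
the transmitted sign is still correct. After the output error crosses zero, the
sign is out of date for at most one sampling period. Reserving room for this
overshoot in the Lyapunov function $V$ gives $\dot V\le-\eta V+{\rm const}$ on
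each sampling interval, and one integration finishes the proof.

The statement in \cite{FAE07} cannot be proved literally, because its formula
for the initial coder range $M_0$ may violate the conclusion already at $t=0$.
We correct that formula. We also state two conditions that are implicit in
\cite{FAE07} and cannot be dropped: the gain $K$ is positive, and the output
matrix satisfies $\|C\|\le1$. Every sampling time and zooming factor admitted in
\cite{FAE07} is retained.

Several ingredients are known. The scheme and the passification form $e\trn Pe$
come from \cite{FAE07}, and zooming from \cite{BL00}. That a finite-valued
control can replace a linear feedback on a bounded Lyapunov level set is the
basis of the practical stability results of De Persis \cite{DP08} and, with
sampling, of Hetel, Fridman and Floquet \cite{HFF15}. Adjusting the gain of a
delayed relay to suppress oscillations is studied in \cite{SFFC08}. Lyapunov
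functions that are flat on a dead zone are familiar from adaptive control
\cite{PN82}, and dependence on a sampling clock is used in \cite{NHT08,F10}.
What is added here is the particular function \eqref{V} and its estimate.

Sections~\ref{Sec:scheme} and~\ref{Sec:coding} recall the system and the coder.
Section~\ref{Sec:eval} contains the theorem and its proof, and
Section~\ref{Sec:example} an example. The Appendices contain an elementary
inequality between the constants and the reasons for amending the statement.

\section{Description of the synchronization scheme}\label{Sec:scheme}

The master and the slave are
\begin{align}
\dot x&=Ax+B\ph(Cx),&
\dot z&=Az+B\ph(Cz)+Bu,
\label{sys}
\end{align}
with states $x,z\in\mathbb R^n$, a column $B$, a row $C$ and a scalar control
$u$. The state error $e=x-z$ and the output error $\eps=Ce$ obey
\begin{align}
\dot e=Ae+B(\zeta-u),\qquad \zeta=\ph(Cx)-\ph(Cz).
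\label{err}
\end{align}
The output error is sampled at $t_k=kT_s$, $k=0,1,\dots$, and the channel has no
noise or delay. We write $e[k]=e(t_k)$ and $\eps[k]=\eps(t_k)$. The Euclidean
norm is denoted by $\|\cdot\|$.

\section{Coding procedure}\label{Sec:coding}

At time $t_k$ the coder sends the bit $\sign\eps[k]$, where $\sign0=1$. The
decoder multiplies it by the current range $M[k]$, and the controller applies
\begin{align}
u(t)=KM[k]\sign\eps[k],\qquad M[k]=M_0\rho^k,\qquad t_k\le t<t_{k+1}.
\label{ctrl}
\end{align}
The transmission rate is thus $1/T_s$ bits per unit time.

\section{Evaluation of the synchronization error}\label{Sec:eval}

The assumptions on the system are those of \cite{FAE07}.
\begin{enumerate}
\item[A1.] There is $L_\ph>0$ with $|\ph(y_1)-\ph(y_2)|\le L_\ph|y_1-y_2|$ for
all $y_1,y_2$.
\item[A2.] The linear part is hyper-minimum-phase: the polynomial
$\det(\lambda I-A)\,C(\lambda I-A)^{-1}B$ is Hurwitz, has degree $n-1$ and has
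positive coefficients. Its stability degree is denoted by $\eta_0$
($\eta_0=\infty$ if $n=1$).
\end{enumerate}
As in \cite{FAE07}, the data of the theorem include a gain $K$, a rate $\eta>0$
and a matrix $P=P\trn>0$ with
\begin{align}
PA_K+A_K\trn P\le-2\eta P,\qquad PB=C\trn,\qquad A_K=A-BKC.
\label{pass}
\end{align}
Let $\lm$ be the least eigenvalue of $P$. Put $\kappa=K+L_\ph$ and
$b=CB=B\trn PB>0$. The constants of \cite{FAE07} are
\begin{gather*}
b_0=b\kappa,\qquad a_0=\frac{\|CA_K\|+b\|C\|}{\sqrt{\lm}},\qquad
a=\frac{T_sa_0\kappa}{(1-T_sb_0)\sqrt{\lm}},\\
q=\max\Big\{\exp(-\eta'T_s)+\frac{a}{2\eta'}\big(1-\exp(-\eta'T_s)\big),\
\frac{a}{2(\eta-\eta')}\Big\}.
\end{gather*}

\medskip\noindent
{\bf Theorem 1.} {\it Let A1, A2 and \eqref{pass} hold, with $K>0$ and
$\|C\|\le1$, and let
\begin{align}
T_sb_0<1,\qquad q<\rho<1,\qquad 0<\eta'<\eta<\eta_0.
\label{cond}
\end{align}
Then $a<\eta$. Given $W_0>0$, choose any
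\begin{align}
M_0\ge c\sqrt{W_0},\qquad
c=\frac{\kappa}{K\sqrt{\lm\,(1-a^2/\eta^2)}}.
\label{M0}
\end{align}
Then every solution of \eqref{sys}, \eqref{ctrl} with $e(0)\trn Pe(0)<W_0$
satisfies
\begin{align}
|\eps(t)|\le\|e(t)\|\le\frac K\kappa\,\rho^kM_0,\qquad
t_k\le t\le t_{k+1},\quad k=0,1,\dots
\label{concl}
\end{align}
In particular, $|\eps[k]|\le\|e[k]\|\le2\rho^kM_0$.}

\medskip\noindent
{\it Proof.} Adding the two inequalities contained in $q<\rho$ (see
Appendix~\ref{App:const}) gives $a<\eta$ and
\begin{align}
\theta(T_s)<\rho,\qquad\text{where}\quad
\theta(t)=\exp(-\eta t)+\frac a\eta\big(1-\exp(-\eta t)\big)\le1.
\label{theta}
\end{align}

{\it Step 1. Coordinates.} Equip $\mathbb R^n$ with the inner product
$b\,f_1\trn Pf_2$ and its norm $\|\cdot\|_*$. Since $PB=C\trn$, the vector
$\hat B=B/b$ has unit length, and $\eps$ is the coordinate of $e$ along it. Thus
$e=w+\eps\hat B$ with $w$ orthogonal to $\hat B$. Put
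\[
\nu=\sqrt{b\lm},\qquad \gamma=\frac{a_0}{\sqrt b},\qquad
\sigma=\frac{T_sb_0}{1-T_sb_0},\qquad\text{so that}\quad \sigma\gamma=a\nu.
\]
For every vector $f$ we have $\nu\|f\|\le\|f\|_*$ and
$|CA_Kf|\le\gamma\|f\|_*$. Also $\nu\le1$, because $b=CP^{-1}C\trn\le1/\lm$. Let
$\alpha=-CA_K\hat B$ and $g=CA_Kw$. Applying \eqref{pass} to $\hat B$, and the
bound on $CA_Kf$ to $f=\hat B$ and $f=w\pm h\hat B$, we get
\begin{align}
\eta\le\alpha\le\gamma,\qquad
|g|+\alpha h\le\gamma\sqrt{\|w\|_*^2+h^2}\quad\text{for all }h\ge0.
\label{row}
\end{align}

Fix $k$, measure time $t\in[0,T_s]$ from $t_k$, and put $m=KM[k]/\kappa$. By
\eqref{err}, $\dot e=A_Ke+\xi\hat B$ with $\xi=b(K\eps+\zeta-u)$. Replacing
$(e,\xi)$ by $(-e,-\xi)$ if $\eps[k]<0$, we have, by A1,
\begin{align}
\eps(0)\ge0,\qquad \dot\eps=g-\alpha\eps+\xi,\qquad |\xi+b_0m|\le b_0|\eps|,
\label{out}
\end{align}
while \eqref{pass} gives
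\begin{align}
\tfrac12\tfrac{d}{dt}\|e\|_*^2\le-\eta\|e\|_*^2+\eps\xi.
\label{energy}
\end{align}

{\it Step 2. The Lyapunov function.} Define
\begin{align}
V=\sqrt{\|w\|_*^2+h^2},\qquad h=\max\{\eps,\ \sigma m,\ p-\eps\},\qquad
p=\sigma m\,(1-t/T_s).
\label{V}
\end{align}
Here $p$ is the allowance for overshoot during the rest of the period. Both $h$
and $V$ are positive Lipschitz functions of $t$, and $|\eps|\le h\le V$. We claim
that, as long as $V\le m$,
\begin{align}
\dot V\le-\eta V+\sigma\gamma m\qquad\text{almost everywhere.}
\label{key}
\end{align}
Subtract $\eps\dot\eps$ from \eqref{energy}, and use $\alpha\ge\eta$ and
$|\eps|\le h$:
\[
V\dot V+\eta V^2\le(\alpha-\eta)\eps^2+\eta h^2-\eps g+h\dot h
\le\alpha h^2-\eps g+h\dot h=:S.
\]
It remains to show that $S\le\sigma\gamma mV$. Almost everywhere $\dot h$ is the
derivative of an entry attaining the maximum in \eqref{V}, so there are three
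cases.
\begin{enumerate}
\item[(i)] If $h=\eps$, then $0<\eps\le m$, so $\xi\le0$ by \eqref{out}, and
$S=\eps\xi\le0$.
\item[(ii)] If $h=\sigma m$, then $S\le h(\alpha h+|g|)\le\sigma\gamma mV$ by
\eqref{row}.
\item[(iii)] If $h=p-\eps$, then $\eps\le0$, because $h\ge\sigma m\ge p$.
Substituting $\dot h=\dot p-\dot\eps$ gives
\[
S=p(\alpha h-g)+h(\dot p-\xi).
\]
Let $v=\max_{[0,t]}(-\eps)\ge0$. Wherever $\eps\le0$ on $[0,t]$, \eqref{row} and
\eqref{out} give $-\xi\le b_0(m+v)$ and $-\dot\eps\le\gamma m+b_0(m+v)$. Since
$\eps(0)\ge0$, it follows that $v\le\gamma mt+T_sb_0(m+v)$, that is,
$b_0(m+v)\le\sigma m(1+\gamma t)/T_s$. Hence
$\dot p-\xi\le\sigma\gamma mt/T_s=\gamma(\sigma m-p)$, and by \eqref{row}
\[
S\le\gamma pV+\gamma(\sigma m-p)V=\sigma\gamma mV.
\]
\end{enumerate}

{\it Step 3. Induction.} At both ends of the interval,
$h=\max\{|\eps|,\sigma m\}$. For $k=0$, the bound
$\sigma=a\nu/\gamma\le a\nu/\eta$ and \eqref{M0} give
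\[
V(0)^2\le\|e(0)\|_*^2+\sigma^2m^2<bW_0+(a\nu m/\eta)^2\le\nu^2m^2.
\]
Suppose that $V(0)<\nu m$ on the $k$th interval. As $\sigma\gamma=a\nu$,
integrating \eqref{key} gives $V(t)<\nu m\,\theta(t)\le m$ up to and including the
first instant at which $V=m$. There is therefore no such instant, and the
estimate holds on all of $[0,T_s]$. Since $\nu\|e\|\le\|e\|_*\le V$ and
$\|C\|\le1$, this proves \eqref{concl} on the interval. By \eqref{theta} it also
gives $V(T_s)<\nu\rho m$. On passing to the next interval, $m$ is replaced by
$\rho m$, which does not increase $h$ or $V$. The induction is complete.
\hfill$\square$

\medskip
{\it Remark 1.} The range printed in \cite{FAE07} is $M_0=c_*W_0$, where
\begin{align}
c_*=\frac{(\rho-q)(1-T_sb_0)\sqrt{\lm}}{r\kappa},\qquad
r=\max\Big\{\frac{1-\exp(-\eta'T_s)}{2\eta'},\ \frac1{2(\eta-\eta')}\Big\}.
\label{printed}
\end{align}
It satisfies \eqref{M0} when $W_0\ge(c/c_*)^2$, and Theorem~1 then gives the
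original conclusion with the original range. When $W_0<1/(4c_*^2\lm)$, the
original statement is false (Appendix~\ref{App:nec}). Between these two values
nothing is claimed for the printed range. The range \eqref{M0} works for every
$W_0$.

{\it Remark 2.} The hypotheses can be met for every system satisfying A1 and A2.
Multiplying the state vectors by $\|C\|$ normalizes the output matrix. The
Passification Theorem \cite{F74} states that under A2 there are $P=P\trn>0$ and
$K$ with $PA_K+A_K\trn P<0$ and $PB=C\trn$. Hence \eqref{pass} holds for small
$\eta>0$, and it persists when $K$ is increased. Finally, $a\to0$ as $T_s\to0$,
and $q<1$ as soon as $a<2\min\{\eta',\eta-\eta'\}$. The proof of Theorem~1 itself
uses no cited result.

{\it Remark 3.} If only convergence at a sufficiently high rate is wanted,
Step~2 takes two lines. While $\|e\|_*\le m$, \eqref{out} gives
$-2b_0m\le\xi\le0$ and $\eps\ge-(\gamma+2b_0)mT_s$. So $\eps\xi\le\mu m^2$ in
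\eqref{energy}, with $\mu=2b_0(\gamma+2b_0)T_s$. As in Step~3, the inequality
$\|e\|_*<m$ then passes from each sampling instant to the next, provided that
$\mu<\eta$ and
$\exp(-2\eta T_s)+(\mu/\eta)(1-\exp(-2\eta T_s))\le\rho^2<1$. The function $h$
serves to cover the whole range \eqref{cond}, on which $\mu<\eta$ may fail.

\section{Example. Two Chua systems}\label{Sec:example}

The example of \cite{FAE07} has $K=10$,
$\ph(y)=0.33y+0.945(|y+1|-|y-1|)$, so that $L_\ph=2.22$, and
\[
A=\begin{bmatrix}-10&10&0\\1&-1&1\\0&-15.6&0\end{bmatrix},\qquad
B=\begin{bmatrix}10\\0\\0\end{bmatrix},\qquad C=[1,0,0].
\]
Here $\eta_0=0.5$. Take $e\trn Pe=(e_1^2+Q)/10$ with
$Q=15.6e_2^2-e_2e_3+e_3^2$. Then $PB=C\trn$ and $(51.2e_2-e_3)^2\le169Q$. Along
$\dot e=A_Ke$ we therefore have
\[
\tfrac d{dt}(e_1^2+Q)=-220e_1^2+e_1(51.2e_2-e_3)-Q\le-0.8\,(e_1^2+Q).
\]
So \eqref{pass} holds with $\eta=0.4$ and $\lm\approx0.09829$. For
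$T_s=10^{-5}$~s one finds $a<0.15$. Conditions \eqref{cond} and \eqref{M0} then
hold with $\eta'=0.3$, $\rho=1-2\cdot10^{-6}$ and $M_0=4.3\sqrt{W_0}$. In this
case $\mu\approx0.89>\eta$, so Remark~3 would not suffice. The simulations in
\cite{FAE07} show convergence from about $23$~bit/s, which indicates that
\eqref{cond} is very conservative for this system.

\section{Conclusion}

The exponential synchronization theorem of \cite{FAE07}, for $K>0$ and
$\|C\|\le1$ and with the initial range corrected to \eqref{M0}, follows from the
linear inequality \eqref{key}. The conditions on the sampling time and the
zooming factor are unchanged. The error bound is at least halved and holds
between samples as well. The least rate at which this coder synchronizes a given
system is not determined here.

\appendix

\section{Inequality between the constants}\label{App:const}

The function $\psi(y)=y/(\exp(yT_s)-1)$ is positive and decreasing for $y>0$.
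For $y>0$ and real $s$, rearranging gives
\[
\exp(-yT_s)+\frac sy\big(1-\exp(-yT_s)\big)<\rho
\iff s<\rho y-(1-\rho)\psi(y).
\]
Thus $q<\rho$ says that $a/2<\rho\eta'-(1-\rho)\psi(\eta')$ and
$a/2<\rho(\eta-\eta')$. Adding these and using $\psi(\eta')\ge\psi(\eta)$, we
obtain $a<\rho\eta-(1-\rho)\psi(\eta)$. This gives both $a<\eta$ and
\eqref{theta}.

\section{Necessity of the amendments}\label{App:nec}

{\it The coder range.} Take $e(0)$ along an eigenvector of $P$ for $\lm$. The
bound $\|e[0]\|\le2M_0$ can hold throughout the ellipsoid $e(0)\trn Pe(0)<W_0$
only if $2M_0\ge\sqrt{W_0/\lm}$. For every system, the choice $M_0=c_*W_0$
violates this when $W_0<1/(4c_*^2\lm)$. Replacing $W_0$ by $\sqrt{W_0}$ in that
formula does not repair it, since by \eqref{printed} $c_*\to0$ as
$\rho\downarrow q$.

{\it The constant $c$ and the sign of $K$.} Let $n=1$, $B=C=P=1$, $A=K-\eta$ and
$\ph(y)=L_\ph y$, with $\kappa>\eta$. Then \eqref{pass} holds and
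$\dot e=(\kappa-\eta)e-u$. If $K\le0$, every solution with $e(0)>0$ diverges. If
$K>0$, then $|u|\le KM_0$, and every solution with $e(0)>KM_0/(\kappa-\eta)$
diverges. Hence $M_0\ge(\kappa-\eta)\sqrt{W_0}/K$ is necessary. The ratio of this
bound to $c\sqrt{W_0}$ is $(1-\eta/\kappa)\sqrt{1-a^2/\eta^2}$, which tends to
$1$ as first $T_s\to0$ and then $\eta\to0$. So $c$ cannot be multiplied by any
absolute constant less than one.

{\it The output matrix.} The inequality $|\eps[0]|\le\|e[0]\|$, which is part of
the conclusion in \cite{FAE07}, holds for all $e(0)$ in an ellipsoid centered at
the origin if and only if $\|C\|\le1$.

\end{document}
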